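\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Complementary cooperation, benchwarmers, and the least power of the best players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the complementary weighted multiple majority game (C-WMMG) of Cao and Yang, every player has $d$ nonnegative skill levels. The strength of a coalition is the sum of its best levels, and a coalition wins if it is stronger than its complement. A player is \emph{busy} if she is a best player in some skill, and a \emph{benchwarmer} otherwise. Benchwarmers add nothing to the strength of the grand coalition, but they have power, because they could join a rival. We ask how much of the power they can take. Let $\sigma_d$ be the infimum of the total Shapley-Shubik index of the busy players, over all $d$ dimensional games with any number of players. Our main result is that $\sigma_d=\exp(-\Theta(\sqrt d))$. In two dimensions we find the exact value $\sigma_2=2\pi/\sqrt3-3\approx0.6276$. We also answer a question of Cao and Yang: under the Shapley-Shubik and Penrose-Banzhaf indices, a benchwarmer never has more power than a busy player in two dimensions, but she can in three.
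\end{abstract}

\section{Introduction}

Teams pay people who never play. When each role goes to the member who is best at it, all the other members produce nothing, and a rule that rewarded production alone would give them nothing. Competition changes this. A player who is useless to her own team may be just what the opponent lacks, and she can ask to be paid for staying.

\subsection{Busy players versus benchwarmers}

Cao and Yang \cite{cy} introduced a simple game that captures this effect, and observed that the classical power indices reward benchwarmers in it. We study how far the effect can go. The best players already have the full strength of the whole population, and together they beat everybody else. \emph{What share of the power are they guaranteed?}

With one skill they get everything. With several skills, a large bench of well-placed runners-up can play them off against each other. It turns out that the best players always keep a share bounded below in terms of the number of skills alone, and that this share is exponentially small in the \emph{square root} of that number.

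\subsection{Model description and basic notations}

Let $N$ be a set of $n$ players. Player $b$ has a vector $(p_b^1,\dots,p_b^d)$ of nonnegative reals. For a coalition $C\subseteq N$ put $C^-=N\setminus C$ and
\[
q_i(C)=\max_{b\in C}p_b^i,\qquad q(C)=\sum_{i=1}^d q_i(C),\qquad f(C)=q(C)-q(C^-),
\]
where $q_i(\emptyset)=0$. The coalition \emph{wins}, written $v(C)=1$, if $f(C)>0$. Otherwise $v(C)=0$. It is a \emph{tie} if $f(C)=0$. We write $C+b$ for $C\cup\{b\}$ and $C-b$ for $C\setminus\{b\}$.

Let $A_i=\{b:p_b^i=q_i(N)\}$. The members of $B=\bigcup_iA_i$ are \emph{busy}, and those of $M=N\setminus B$ are \emph{benchwarmers}. We assume $q_i(N)>0$ for all $i$, since otherwise everybody is busy.

It is convenient to split $f$ into a lead and a deficit. Define
\[
P_i(C)=q_i(N)-q_i(C^-),\qquad Q_i(C)=q_i(N)-q_i(C),
\]
and let $P=\sum_iP_i$ and $Q=\sum_iQ_i$. Then $f=P-Q$ and $P_i(C)=Q_i(C^-)\ge0$. Each $P_i$ is nondecreasing, each $Q_i$ is nonincreasing, and
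\begin{equation}\label{pos}
P_i(C)>0\iff A_i\subseteq C,\qquad Q_i(C)>0\iff A_i\cap C=\emptyset .
\end{equation}

\subsection{Power indices}

Let the players arrive at independent uniform times in $[0,1]$. The \emph{pivot} is the player whose arrival first creates a winning coalition. The Shapley-Shubik index $ss_b$ is the probability that $b$ is the pivot \cite{ss}. Let $\mu_t$ be the law of the coalition that contains each player independently with probability $t$. We call $t$ the \emph{density}. Conditioning on the arrival time of $b$ gives Owen's formula \cite{owen}:
\begin{equation}\label{owen}
ss_b=\int_0^1\mu_t\{C: v(C+b)\ne v(C-b)\}\,dt .
\end{equation}
The Penrose-Banzhaf index $pb_b$ is the value of the integrand at $t=1/2$. For a game $G$ we put
\[
\sigma(G)=\sum_{b\in B}ss_b,\qquad \sigma_d=\inf\{\sigma(G):G\text{ has dimension }d\}.
\]
The bench holds the remaining power $1-\sigma(G)$. Splitting a dimension into two equal halves changes neither $v$ nor $B$, so $\sigma_{d+1}\le\sigma_d$.

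\subsection{Contribution and organization of this paper}

We prove the following.

(i) There are absolute constants $c_1,c_2>0$ such that
\[
e^{-c_1\sqrt d}\le\sigma_d\le e^{-c_2\sqrt d}\qquad\text{for all }d\ge2
\]
(Theorem \ref{main}). There is no assumption on the number of players, the size of the skill levels, or ties. The upper bound is a short explicit construction. Most of our work goes into the lower bound.

(ii) In two dimensions, the supremum of the power of the bench is $4-2\pi/\sqrt3\approx0.3724$ (Theorem \ref{two}).

(iii) Cao and Yang gave a two dimensional game in which a benchwarmer has larger Holler-Packel and Deegan-Packel indices than a busy player. They asked whether this can happen for $ss$ and $pb$ \cite[Section 5(a)]{cy}. It cannot in two dimensions (Theorem \ref{rank}), and it can in three (Example \ref{apex}).

Section 2 reviews related work. Section 3 treats two dimensions and Section 4 the general case. Section 5 lists open problems. The three propositions behind the lower bound are proved in Appendices A to D, and Appendix E collects their notations.

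\section{Literature Review}

The closest work is \cite{cy}. It shows that a two dimensional C-WMMG has at most $n+1$ minimal winning coalitions, and that four power indices are polynomially computable and locally monotone on such games. It gives no bound on the total power of the bench, and we know of no later bound in any dimension $d\ge2$.

Without competition, the natural game is $q$ itself. This is a sum of airport games \cite{lo} and a coverage function. See \cite{wu} for recent bounds on Shapley values in that class. The busy players have no positive guarantee in the game $q$ even for $d=1$, because $n$ nearly equal players get nearly equal shares.

For weighted majority games, the comparison of big and small players goes back to Shapley and Shubik \cite{ss}. Gafni, Lavi and Tennenholtz \cite{glt} consider integer weights and an arbitrary quota. They show that the players of weight above one hold at most twice their proportional share of the Shapley-Shubik power, and that this ratio has no positive lower bound. Kurz \cite{kurz} bounds the power of the largest player. Kalai and Lifshitz \cite{kl} relate the largest Shapley value of a monotone Boolean function to its threshold interval. These results give no lower bound for a prescribed group of players, which is what we need.

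In two dimensions we meet monotone decision lists, which are nested canalizing functions. Alternating lists are known from the study of the largest average sensitivity of these functions under the uniform measure \cite{li,klotz}. We optimize a different functional, and alternating lists are extremal for it.

Our probabilistic tools are standard. They are the Chernoff and Efron-Stein inequalities \cite{blm}, two-round exposure, and the likelihood ratio and Dynkin formulas for jump processes \cite{bre}.

\section{Power of the Bench in Two Dimensions and its Upper Bound}

We start with an example showing that a single benchwarmer can be the most powerful player.

\begin{example}\label{apex}
Take the players $(3,0,0)$, $(0,3,0)$, $(0,0,3)$ and $b=(2,2,2)$. The minimal winning coalitions are the three busy players together, and $b$ with any one of them. So $ss_b=1/2$ and $pb_b=3/4$, while each busy player has $ss=1/6$ and $pb=1/4$.
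\end{example}

\subsection{A single benchwarmer}

\begin{theorem}\label{rank}
In the two dimensional C-WMMG, if $a$ is busy and $b$ is a benchwarmer, then $ss_a\ge ss_b$ and $pb_a\ge pb_b$.
\end{theorem}
\begin{proof}
Say $a\in A_1$. Suppose that $S$ contains neither $a$ nor $b$, and that $S+b$ wins. Then $P(S+b)>0$, so $A_2\subseteq S$ by (\ref{pos}). Hence $Q(S+a)=0<P(S+a)$, and $S+a$ wins. For every $t$, the integrand of (\ref{owen}) for $a$ minus the one for $b$ is the mean of $v(S+a)-v(S+b)$, which is nonnegative. \qed
\end{proof}

\subsection{Structure of the game played by the bench}

\begin{lemma}\label{split}
In the two dimensional C-WMMG, suppose that $b\in M$, $v(C)=0$ and $v(C+b)=1$. Then $C$ contains one of $A_1,A_2$ and is disjoint from the other.
\end{lemma}
\begin{proof}
We use (\ref{pos}). Since $P(C+b)>0$, the coalition $C$ contains one of the two sets, say $A_1$. Then $Q(C)\ge P(C)>0$ and $Q_1(C)=0$, so $A_2\cap C=\emptyset$. \qed
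\end{proof}

So the bench has no power if $A_1\cap A_2\ne\emptyset$. Assume that the two sets are disjoint. Let $w(t)$ be the probability that $A_1\cup X$ wins, where $X\subseteq M$ is random with density $t$. For integers $x,y\ge0$ put $e_{xy}(t)=t^{x+1}(1-t)^{y+1}$. These functions sum to $1$ on $(0,1)$.

\begin{lemma}\label{cells}
There is a set $D$ of pairs such that $w=\sum_{(x,y)\in D}e_{xy}$ on $(0,1)$.
\end{lemma}
\begin{proof}
Give each $b\in M$ a \emph{home} number $q_1(N)+p_b^2$, which is active if $b\in X$, and an \emph{away} number $q_2(N)+p_b^1$, which is active if $b\notin X$. Add the home number $q(A_1)$ and the away number $q(A_2)$, both always active. The strengths of $A_1\cup X$ and of its complement are the largest active home and away numbers, respectively.

Scan all the numbers in decreasing order, with away numbers first in case of equality. Then $A_1\cup X$ wins if and only if the first active number is a home number. The scan is certain to end if it reaches an always active number or the second number of some player. Every earlier number belongs to a new player.

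A position preceded by $x$ away numbers and $y$ home numbers of new players is reached with probability $t^x(1-t)^y$. If it holds the home number of a new player, it contributes
\[
t^{x+1}(1-t)^y=\sum_{x'\ge x}e_{x'y}
\]
to $w$. If it is the position where the scan must end, and holds a home number, it contributes $t^x(1-t)^y=\sum_{x'\ge x,\,y'\ge y}e_{x'y'}$. These sets of pairs are disjoint, because $y$ increases after each home number. \qed
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{two}
In the two dimensional C-WMMG, $\sum_{b\in M}ss_b\le4-2\pi/\sqrt3$, and the constant is best possible. That is, $\sigma_2=2\pi/\sqrt3-3$.
\end{theorem}
\begin{proof}
By Lemma \ref{split}, the power of the bench has two parts. The derivative $w'(t)$ is the expected number of benchwarmers who can change the outcome of $A_1\cup X$. So by (\ref{owen}), the part in which $A_1$ has arrived equals
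\[
\int_0^1t^{|A_1|}(1-t)^{|A_2|}w'(t)\,dt\le\int_0^1t(1-t)w'(t)\,dt=\int_0^1(2t-1)w(t)\,dt .
\]
The beta integral gives
\[
\int_0^1(2t-1)e_{xy}(t)\,dt=(x-y)\frac{(x+1)!\,(y+1)!}{(x+y+4)!}.
\]
By Lemma \ref{cells}, the bound is therefore largest for $D=\{x\ge y\}$, or equally for $D=\{x>y\}$. Since $\sum_{x\ge y}e_{xy}=t/(1-t+t^2)$, its largest value is
\[
\int_0^1\frac{t(2t-1)}{1-t+t^2}\,dt=-\int_0^1\ln(1-t+t^2)\,dt=2-\frac{\pi}{\sqrt3}.
\]
The part in which $A_2$ has arrived satisfies the same bound.

For tightness take the busy players $(2m,0)$ and $(0,2m)$. For $1\le k<2m$ add the benchwarmer $(k,0)$ if $k$ is odd, and $(0,k)$ if $k$ is even. Then $|A_1|=|A_2|=1$. In both parts, the first $2m-1$ numbers of the scan belong to new players and alternate between home and away. As $m\to\infty$, the function $w$ tends to $\sum_{x>y}e_{xy}$ in one part and to $\sum_{x\ge y}e_{xy}$ in the other. Dominated convergence completes the proof. \qed
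\end{proof}

\section{Power of the Busy Players in Higher Dimensions}

\subsection{A game in which the bench takes almost everything}

In the next construction one all-round benchwarmer usually decides the game, as in Example \ref{apex}. She needs at least one busy partner, and this would give power to the first busy player to arrive. Further benchwarmers are used to delay the decision until that player has arrived.

\begin{lemma}\label{upper}
For every integer $m\ge2$, $\sigma_{2m^2}\le(4m+2)2^{-m}$.
\end{lemma}
\begin{proof}
The players are $s_{xy}$ for $1\le x,y\le m$, one player $b$, and $m$ disjoint blocks $T_1,\dots,T_m$ of $m$ further players each. Put $\varepsilon=1/(4m^2)$ and $W=m^2+1$. For each pair $x,y$ there are two dimensions. In the first, $s_{xy}$ has level $W+\varepsilon$ and the members of $T_x$ have level $W$. In the second, $s_{xy}$ has level $1+\varepsilon$ and $b$ has level $1$. All other levels are zero. The busy players are exactly the $s_{xy}$.

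Let $\chi_S(C)$ be $1$ if $S\subseteq C$, $-1$ if $S\cap C=\emptyset$, and $0$ otherwise. Then
\begin{equation}\label{chi}
\Big|f(C)-W\sum_{x,y}\chi_{T_x+s_{xy}}(C)-\sum_{x,y}\chi_{\{b,s_{xy}\}}(C)\Big|\le\frac12 .
\end{equation}
Consider three events:

(a) some block has arrived completely by time $1/2$;

(b) for some $x$, all of $s_{x1},\dots,s_{xm}$ have arrived by time $1/2$;

(c) every block has a member who arrives before the first busy player.

Events (a) and (b) have probability at most $m2^{-m}$ each. Event (c) has probability $\prod_{x=1}^m\frac{xm}{xm+m^2}\le2^{-m}$.

Suppose that none of them occurs, and that a busy player $s$ arrives by time $1/2$ at a coalition $C$ with $f(C)\le0\le f(C+s)$. If $C$ missed a block, then (\ref{chi}) and the failure of (a) and (b) would give $f(C+s)\le-W+m^2+1/2<0$. So $C$ meets every block and contains none, and the first sum in (\ref{chi}) vanishes for both $C$ and $C+s$. Since (b) and (c) fail, both coalitions contain some busy players but not all. Hence $f(C)$ and $f(C+s)$ are both positive if $b\in C$, and both negative otherwise. This is a contradiction.

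The condition $f(C)\le0\le f(C+s)$ is preserved when time is reversed and coalitions are complemented. So arrivals after time $1/2$ satisfy the same estimate, and the pivot is busy with probability at most $2(2m+1)2^{-m}$. \qed
\end{proof}

\subsection{Stars and distances}

From now on $d$ is sufficiently large, and
\[
L=\sqrt d,\qquad \ell=\ln d .
\]
Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $d\to\infty$.

In each dimension $i$, rank the players by nonincreasing level, breaking ties arbitrarily. The player $s_i$ of rank one is called a \emph{star}. Let $Z_K=\{s_i:i\in K\}$ for a set $K$ of dimensions. Let $h_i(C)$ be the smallest rank of a member of $C$ in dimension $i$, with $h_i(\emptyset)=n+1$, and let $z(C)=|\{i:s_i\in C\}|$. Three facts are immediate.

(F1) $Q_i(C)=0$ if $s_i\in C$, and $P_i(C)=0$ if $s_i\notin C$.

(F2) Adding an outsider to $C$ lowers $Q_i$ only if her rank is less than $h_i(C)$.

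(F3) Adding an outsider to $C$ raises $P_i$ only if she is the best ranked outsider in dimension $i$. If she is not a star, this requires $s_i\in C$.

By (F1) and monotonicity,
\begin{equation}\label{move}
f(C\cup Z_K)\ge P(C)-\sum_{i\notin K}Q_i(C),\qquad
f(C\setminus Z_K)\le\sum_{i\notin K}P_i(C)-Q(C).
\end{equation}

\begin{definition}
If $f(C)\le0$, the \emph{distance} $\delta(C)$ is the least number of stars whose addition makes $f\ge0$. If $f(C)\ge0$, it is the least number of stars whose removal makes $f\le0$. We put
\[
\Phi(t,k)=\mu_t\{C:\delta(C)\le k\},\qquad \Phi^*=\max_{1/d\le t\le1-1/d}\Phi(t,1).
\]
\end{definition}

Note that $\delta(C)=\delta(C^-)\le d$. These definitions and facts remain valid if some dimension is identically zero. We allow such dimensions in Lemma \ref{crude}, in Propositions \ref{descent}--\ref{leave}, and in the game $G'$ below.

\begin{lemma}\label{crude}
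Let $1/d\le t\le1-1/d$.

(a) $\Phi(t,k)\le d^{3k}\Phi^*$ for all $k\ge1$.

(b) $(1-t)^d\mu_t\{f>0\}\le d\,\Phi^*$.
\end{lemma}
\begin{proof}
(a) For an integer $k\ge1$, a coalition at distance $k+1$ differs by one star from a coalition at distance $k$. There are at most $d$ stars, and moving one changes the measure by a factor of at most $d$. So $\Phi(t,k+1)\le(1+d^2)\Phi(t,k)$.

(b) Fix the non-stars and regard $v$ as a function of the stars. It vanishes when no star is present, so its variance is at least $(1-t)^d\,\mathbb Ev$. By the Efron-Stein inequality, the variance is at most $\sum_s\Pr[v(C+s)\ne v(C-s)]\le d\Pr[\delta(C)\le1]$, where $s$ runs over the stars. Now average over the non-stars. \qed
\end{proof}

\begin{lemma}\label{reduce}
For every $d$ dimensional game $G$ there is a $d$ dimensional game $G'$ with exactly $d^4$ players such that
$\Phi^*(G')\le4d^5\big(2(1+d^2)\sigma(G)+e^{-d}\big)$.
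\end{lemma}
\begin{proof}
Let $I=[1/d,1-1/d]$. In $G$, let $\mathcal D$ be the family of coalitions $C$ such that $v(C+s)\ne v(C-s)$ for some star $s$. By (\ref{owen}), $\int_I\mu_t(\mathcal D)\,dt\le\sigma(G)$.

Let $\mathcal O$ be the family of coalitions with $P=Q=0$. If the arrival process passes through $\mathcal O$, the pivot is the player who makes $P$ positive. She is busy by (\ref{pos}). Hence $\mu_t(\mathcal O)\le\sigma(G)$ for all $t$.

A tie with some $Q_i>0$ is won by adding $s_i$, so all ties lie in $\mathcal D\cup\mathcal O$. A coalition at distance one lies in $\mathcal D$ or differs from a tie by one star. As in Lemma \ref{crude}(a), it follows that
\begin{equation}\label{int}
\int_I\Phi(t,1)\,dt\le2(1+d^2)\sigma(G).
\end{equation}

Players with zero vectors affect neither $\sigma$ nor $\Phi$, so we may assume $n\ge d^3$. In each dimension, subtract the level of rank $d^3$ from all levels and replace negative numbers by zero. Keep the players who have rank at most $d^3$ somewhere, with the same rankings, and add zero players until there are $d^4$. This is $G'$. Write $\Phi'$ for its function $\Phi$.

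Suppose that the first $d^3$ ranks of every dimension include two members and two outsiders of $C$. Then $f$ is unchanged at $C$ and at every coalition that differs from $C$ by one star. For $t\in I$ this condition fails with probability at most $e^{-d}$, so $\Phi'(t,1)\le\Phi(t,1)+e^{-d}$.

Finally, if $t,t'\in I$ and $|t-t'|\le d^{-5}$, then in $G'$ we have $\mu_{t'}\ge(1-d^{-4})^{d^4}\mu_t\ge\mu_t/4$. Therefore $\Phi^*(G')\le4d^5\int_I\Phi'(t,1)\,dt$, and (\ref{int}) gives the lemma. \qed
\end{proof}

\subsection{The lower bound}

It remains to show that $\Phi^*\ge e^{-O(L)}$ when $n=d^4$. We let the players arrive at random, but block the non-stars who would decide the game too clearly. Roughly speaking, at distance $k$ we have to block about $d/k$ players while about $k$ stars arrive. The two costs balance at $k=\sqrt d$. The first proposition makes this precise.

\begin{proposition}\label{descent}
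Let $n=d^4$, $\ell^{-2}\le t\le2/3$, $L/\ell\le c\le d$ and $1\le k\le L\ell^3$. If $\Phi(t,k)\ge e^{-c}$, then
\[
\Phi^*\ge\exp\Big(-O\Big(L+c+\frac ct\ln\Big(1+\frac{k^2}d\Big)\Big)\Big).
\]
\end{proposition}

Finding a starting point for Proposition \ref{descent} takes some care, because the game may be decided at a density as low as $1/L$. Let $\Lambda\ge2$ be a constant, to be chosen in Appendix D, and put
\[
t_0=\frac\Lambda L,\quad t_1=d^{-1/3},\quad j=\Big\lceil\frac L\ell\Big\rceil,\quad
\kappa(t)=\min\{\sqrt{tL},\ell^2\},\quad c(t)=\frac L{\sqrt{\kappa(t)}} .
\]
For $t\ge t_0/2$ we have $L/\ell\le c(t)\le L$. The next definition describes a coalition that loses only because of a small cluster of dimensions.

\begin{definition}\label{cluster}
A coalition $C$ with $f(C)\le0$ is \emph{$t$-clustered} if there is a set $K$ of dimensions such that, with $\beta=\sum_{i\notin K}Q_i(C)$,

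(C1) $\sum_{i\in K}(1+t\,h_i(C))\le\kappa(t)L$;

(C2) $z(C)\le30dt$, and $h_i(C)\le\ell^2/t$ for all $i$;

(C3) $\beta\le P(C)$;

(C4) if $t\le t_1$, then $\beta\le\sum_{i:\,s_i\notin J}P_i(C)$ for every set $J$ of at most $j$ stars.

\noindent We write $\mathcal C_t$ for the family of $t$-clustered coalitions.
\end{definition}

\begin{proposition}\label{find}
Let $n=d^4$. Either $\Phi^*\ge e^{-O(\Lambda L)}$, or $\mu_t(\mathcal C_t)\ge e^{-c_0c(t)}$ for some $t\in[t_0/2,1/2]$. Here $c_0$ is an absolute constant, independent of $\Lambda$.
\end{proposition}

\begin{proposition}\label{leave}
Let $n=d^4$, and let $\Lambda$ be a sufficiently large absolute constant. If $\mu_t(\mathcal C_t)\ge e^{-c_0c(t)}$ for some $t\in[t_0/2,1/2]$, then $\Phi^*\ge e^{-O(L)}$.
\end{proposition}

The three propositions are proved in Appendices B, C and D. They give our main result.

\begin{theorem}\label{main}
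There are absolute constants $c_1,c_2>0$ such that $e^{-c_1\sqrt d}\le\sigma_d\le e^{-c_2\sqrt d}$ for all $d\ge2$.
\end{theorem}
\begin{proof}
Let $d$ be large. Lemma \ref{upper} with $m=\lfloor\sqrt{d/2}\rfloor$ gives the upper bound. For any game $G$, Propositions \ref{find} and \ref{leave} give $\Phi^*(G')\ge e^{-O(L)}$, so $\sigma(G)\ge e^{-O(L)}$ by Lemma \ref{reduce}. The finitely many remaining values of $d$ are covered by adjusting the constants, since $\sigma_d$ is nonincreasing and $\sigma_2<1$. \qed
\end{proof}

\section{Concluding Remarks}

With two skills, the best players keep more than $62\%$ of the Shapley-Shubik power against any bench. With $d$ skills their guarantee falls to $\exp(-\Theta(\sqrt d))$. Several questions remain.

(a) Does $-\ln\sigma_d/\sqrt d$ converge? By Lemma \ref{upper} its lower limit is at least $(\ln2)/\sqrt2$. We have not optimized either constant in Theorem \ref{main}.

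(b) What is $\sigma_3$? Example \ref{apex} gives $\sigma_3\le1/2$. Lemma \ref{cells} relies on each side lacking just one skill, so it does not extend directly.

(c) The corresponding guarantees for the normalized Penrose-Banzhaf, Holler-Packel and Deegan-Packel indices are also of interest. Our lower bound moves between different densities, and so it is specific to the Shapley-Shubik index.

\appendix

\section{Steering the Arrival Process}

Throughout the appendices $n=d^4$.

\subsection{The price of steering}

The \emph{free arrival process} starts from a coalition $X_0$ with law $\mu_t$, and each outsider joins independently at rate $1$. At time $u$ the coalition $X_u$ has law $\mu_{t(u)}$, where $t(u)=1-(1-t)e^{-u}$.

We cut time into half-open cells of length $1/n$. The \emph{current density} is the value of $t(\cdot)$ at the right end of the current cell. All our densities are at least $1/d$, so the current density is within a factor $1+o(1)$ of $t(u)$.

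A \emph{steered arrival process} differs from the free one in three ways.
\begin{itemize}
\item $X_0$ has law $\mu_t$ conditioned on a family $\mathcal A$.
\item A set $\mathcal B_u$ of outsiders, determined by the past and containing no star, is \emph{blocked}. These players have rate $0$.
\item A set of at most $k$ stars, determined by $X_0$, has rate $1/\eta$, where $0<\eta\le1$. Outside Appendix B we take $\eta=1$.
\end{itemize}
The process ends at a stopping time $\tau\le\ell$. Its \emph{toll} is $\int_0^\tau|\mathcal B_u|\,du$.

The complement of an arrival process is a \emph{departure process}, in which members leave and $t(u)=te^{-u}$. Both lemmas below have mirror images for departure processes, with $P$ and $Q$ exchanged and the sign of $f$ reversed.

\begin{lemma}\label{steer}
Let a family $\mathcal T_x$ and a number $\gamma(x)$ be given for each density $x$. Suppose that, with probability at least $1/10$, the steered process ends in $\mathcal T_x$ with toll at most $\gamma(x)$, where $x$ is the current density at time $\tau$. Then for one of these final densities $x$,
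\[
\mu_x(\mathcal T_x)\ge d^{-5}\mu_t(\mathcal A)\,\eta^ke^{-\gamma(x)} .
\]
\end{lemma}
\begin{proof}
There are at most $n\ell+1$ cells. Fix a cell in which the stated event occurs with probability at least $1/(10(n\ell+1))$, and let $x$ be its current density.

Let $J$ be the set of accelerated stars. Given $X_0$, the likelihood ratio of the free process to the steered one, on a steered path up to time $\tau$, is
\[
\eta^{|J\cap(X_\tau\setminus X_0)|}\exp\int_0^\tau\Big((\eta^{-1}-1)|J\setminus X_u|-|\mathcal B_u|\Big)du .
\]
On the stated event this is at least $\eta^ke^{-\gamma(x)}$. After time $\tau$, the free process stays unchanged until the end of the cell with probability at least $1/e$. At that moment its law is $\mu_x$. Finally, $10e(n\ell+1)\le d^5$. \qed
\end{proof}

\subsection{Close contests are short}

The next lemma is where we use that the skills are added up. Arriving stars shrink the deficit at a steady relative rate, so it cannot stay just above the lead for long. Let $P^{[m]}(C)$ and $Q^{[m]}(C)$ be the sums $P(C)$ and $Q(C)$ with their $m$ largest terms deleted.

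\begin{lemma}\label{drift}
Let $m=m(u)\ge0$ be a nondecreasing integer function of time. Suppose that a steered arrival process satisfies $f(X_u)<0$ and $\delta(X_u)\ge m+2$ for all $u<\tau$. Then $Q^{[m]}(X_u)>P(X_u)$ for $u<\tau$, and
\[
\mathbb E\int_0^\tau\frac{P(X_u)}{Q^{[m]}(X_u)-P(X_u)}\,du\le2\ln(d+1).
\]
\end{lemma}
\begin{proof}
By (\ref{move}), if $f(C)<0$ and $\delta(C)>m'$, then $Q^{[m']}(C)>P(C)$. This gives the first claim.

Put $g=1-P/Q^{[m]}$ when $Q^{[m]}>P$, and $g=0$ otherwise. Along the process, $g\in[0,1]$ never increases. Consider a state $X$ before time $\tau$, and write $P=P(X)$ and $Q'=Q^{[m]}(X)$. We have $P<Q^{[m+1]}(X)\le(1-1/d)Q'$, so $g\ge1/d$.

For a star $s\notin X$, let $Q'_s$ be the sum of the terms of $Q'$ with $s_i=s$. By (F1), $\sum_sQ'_s=Q'$. Since $f(X+s)<0$ and $\delta(X+s)>m$,
\[
P\le P(X+s)<Q^{[m]}(X+s)\le Q'-Q'_s .
\]
So the arrival of $s$ lowers $g$ by at least $PQ'_s/Q'^2$. Every star has rate at least $1$. By concavity of the logarithm, $\ln(g+1/d)$ therefore decreases at an expected rate of at least
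\[
\frac{P/Q'}{g+1/d}\ge\frac{P/Q'}{2g}=\frac P{2(Q'-P)} .
\]
Its total decrease is at most $\ln(d+1)$, and Dynkin's formula gives the lemma. \qed
\end{proof}

\section{Reducing the Distance}

We prove Proposition \ref{descent}, and keep its hypotheses throughout this section.

\subsection{Mixed coalitions}

Let $r=\lceil\ell^{14}\rceil$. For a set $F$ of non-stars, let $H_i(F)$ consist of the $r$ best ranked non-stars outside $F$ in dimension $i$. A coalition is \emph{$(F,\rho)$-mixed} if every $H_i(F)$ contains at least $\rho$ members and at least $\rho$ outsiders.

\begin{lemma}\label{mix}
There is a set $F$ of $O(c/t)$ non-stars such that the $(F,rt/4)$-mixed coalitions with $\delta\le k$ have $\mu_t$-measure at least $e^{-2c}/2$.
\end{lemma}
\begin{proof}
Given a coalition, start with $F=\emptyset$. As long as some $H_i(F)$ has fewer than $rt/4$ members or fewer than $rt/4$ outsiders, add the first such set to $F$.

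Since $1-t\ge t/2$, the Chernoff bound shows that a fixed $r$-set is unbalanced in this sense with probability at most $2e^{-rt/16}$. A sequence of $m$ dimensions determines $m$ disjoint $r$-sets. Take $m=\lceil32(c+1)/(rt)\rceil$. As $rt\ge\ell^{12}$, the procedure runs for $m$ rounds with probability at most
\[
(2de^{-rt/16})^m\le e^{-mrt/32}\le e^{-c-1}.
\]
So the coalitions with $\delta\le k$ for which it ends earlier have measure at least $e^{-c}/2$. They produce at most $d^m\le e^c$ different sets $F$, each of size at most $(m-1)r=O(c/t)$. Choose the most likely one. \qed
\end{proof}

Fix this set $F$. Let $\mathcal M(\rho,k')$ be the family of $(F,\rho)$-mixed coalitions with $\delta\le k'$. It is closed under complementation.

\subsection{Halving the distance}

\begin{lemma}\label{halve}
Let $k'\ge L/\ell$, $\rho\ge\ell^2$, $x\in[1/d,1-1/d]$ and $\eta=\min\{1,k'^2/d\}$. There is a density $y$ with $\min\{y,1-y\}\ge\min\{x,1-x\}/4$ such that
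\[
\mu_y\big(\mathcal M(\rho/4,k'/2)\big)\ge\mu_x\big(\mathcal M(\rho,k')\big)\exp\Big(-O\Big(\eta|F|+\frac{\eta d}{k'}+k'\ln\frac1\eta+r\ell\Big)\Big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the part of $\mathcal M(\rho,k')$ on which $f\le0$. Replacing $x$ by $1-x$ if necessary, we may assume that it carries at least half of the measure.

Start an arrival process in $\mathcal A$ at density $x$. Choose a set $J$ of at most $k'$ stars with $f(X_0\cup J)\ge0$, and give them rate $1/\eta$. Block an outsider $b$ when $f(X+b)>0$ and $\delta(X+b)>k'/2$. Stop as soon as $\delta(X)\le k'/2$, and at time $\eta$ at the latest. Before the stop we have $f(X)<0$ and $\delta(X)>k'/2\ge2$, so no star is blocked.

Before the stop we also have $\delta(X)\le|J\setminus X|$. A star of $J$ stays out for time $\eta$ with probability $1/e<1/2$. An outsider who is not a star stays out with probability at least $1/e>1/4$, and blocking only helps her to do so. By the Chernoff bound and a union bound over the $d$ sets $H_i(F)$, the process ends in $\mathcal M(\rho/4,k'/2)$ with probability $1-o(1)$.

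We now count the blocked players. At most $|F|$ lie in $F$. By (F3), at most $2d/k'$ would raise more than $k'/2$ of the $P_i$. Let $b$ be any other blocked player, and let $K$ be the set of dimensions in which she raises $P_i$. Since $|K|<\delta(X+b)$, (\ref{move}) gives
\[
0<f\big((X+b)\setminus Z_K\big)\le P(X)-Q(X+b).
\]
So $b$ lowers $Q$ by more than $Q(X)-P(X)$. Each $H_i(F)$ contains a member of $X$, so by (F2) she can lower $Q_i$ only if $b\in H_i(F)$. The amounts by which these players lower $Q$ therefore sum to at most $rQ(X)$. Hence
\[
|\mathcal B_u|\le|F|+\frac{2d}{k'}+r+r\,\frac{P(X_u)}{Q(X_u)-P(X_u)} .
\]
By Lemma \ref{drift} with $m=0$, the expected toll is at most $\eta(|F|+2d/k')+O(r\ell)$. Markov's inequality and Lemma \ref{steer} complete the proof. \qed
\end{proof}

\subsection{Summary result}

\begin{proof}[of Proposition \ref{descent}]
Start from Lemma \ref{mix}, and apply Lemma \ref{halve} with $k'=k,k/2,k/4,\dots$ as long as $k'>L/\ell$. There are at most $1+4\log_2\ell$ steps. So $\rho$ stays above $\ell^4/16$, and the density stays at least $\ell^{-10}/4$ away from $0$ and $1$. Summing over the steps gives
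\[
\sum\eta=O\Big(\ln\Big(1+\frac{k^2}d\Big)\Big),\qquad
\sum\frac{\eta d}{k'}=\sum\min\Big\{k',\frac d{k'}\Big\}=O(L),
\]
\[
\sum k'\ln\frac1\eta=\sum_{k'<L}2k'\ln\frac L{k'}=O(L),\qquad \sum r\ell=o(L).
\]
Recall that $|F|=O(c/t)$. At the end the distance is at most $L/\ell$, and Lemma \ref{crude}(a) loses a further factor of at most $e^{3L}$. \qed
\end{proof}

\section{Finding Clustered Coalitions}

We prove Proposition \ref{find} by letting players leave a winning coalition.

\subsection{The process}

Let $\mathcal A$ be the family of coalitions with $f\ge0$ that have an outsider of rank at most $\ell^2$ in every dimension. Since $f(C^-)=-f(C)$, we have $\mu_{1/2}(\mathcal A)\ge1/2-o(1)\ge1/3$. Start a departure process in $\mathcal A$ at density $1/2$, and write $t$ for the current density.

Call a member $b$ of $X$ \emph{decisive} if $f(X-b)\le0$, and let $K_b=\{i:Q_i(X-b)>Q_i(X)\}$. We block a decisive member $b$ in each of the following cases:

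(i) $\sum_{i\in K_b}(1+t\,h_i(X-b))>\kappa(t)L$;

(ii) $P(X-b)<Q(X)$;

(iii) $t\le t_1$, and her departure lowers more than $j$ of the $P_i$.

The process stops when a decisive member leaves, when $\delta(X)\le2j$, or when $t(u)=t_0$. So $\tau\le\ell$ and $t\in[t_0/2,1/2]$. Before the stop we have $f(X)>0$ and $\delta(X)>2j$. In particular no star is decisive, and no star is blocked.

\begin{lemma}\label{down}
With probability at least $3/4$, the final coalition satisfies (C2) and the toll is $O(c(t))$, where $t$ is the final current density.
\end{lemma}
\begin{proof}
Let $Y_u$ be the free departure process with the same initial coalition, driven by the same Poisson clocks. Up to time $\tau$ we have $Y_u\subseteq X_u$, and the two coalitions contain the same stars. The law of $Y_u$ is at most $3\mu_{t(u)}$.

The process $z(Y_u)/t(u)$ is a nonnegative martingale that starts at a value of at most $2d$. So it never exceeds $20d$ with probability at least $9/10$. At the end of any one cell, $h_i(Y)>\ell^2/t$ has probability $O(e^{-\ell^2})$. By a union bound over cells and dimensions, (C2) holds throughout with probability at least $9/10-o(1)$.

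We count the blocked players of each kind.

(i) A dimension $i$ lies in $K_b$ only if $b$ is its best ranked member, and then $h_i(X-b)$ is the rank of its second best member (or $n+1$). By comparison with $Y_u$, this rank has expectation at most $6/t$. So the expected number of players of this kind is at most $7d/(\kappa(t)L)=7L/\kappa(t)$.

(ii) A departure lowers $P_i$ only if the player outranks all outsiders in dimension $i$. By the choice of $\mathcal A$, at most $\ell^2$ members do so. A player of this kind lowers $P$ by more than $P(X)-Q(X)$, so there are at most $\ell^2P(X)/(P(X)-Q(X))$ of them. By the mirror image of Lemma \ref{drift}, their expected toll is $O(\ell^3)$.

(iii) At most $z(X)$ of the $P_i(X)$ are positive. So there are at most $\ell^2z(X)/j$ players of this kind. As $t\le t_1$, their expected number is $O(d^{1/6}\ell^3)$.

Since $c(t)\ge L/\ell$, we obtain
\[
\mathbb E\int_0^\tau\frac{|\mathcal B_u|}{c(t)}\,du
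\le7\int_0^{\ln(1/(2t_0))}\Big((tL)^{-1/4}+\frac1\ell\Big)du+o(1)=O(1),
\]
uniformly in $\Lambda\ge2$. By Markov's inequality, the integral on the left is $O(1)$ with probability at least $9/10$. Along the process $c(t)$ never decreases, so on this event the toll is $O(c(t))$ for the final $t$. \qed
\end{proof}

\subsection{Summary result}

\begin{proof}[of Proposition \ref{find}]
One of the three reasons for stopping occurs, together with the event of Lemma \ref{down}, with probability at least $1/4$. We apply Lemma \ref{steer} to it.

If the reason is $\delta(X)\le2j$, then $\Phi(t,2j)\ge e^{-O(L)}$ for some $t\in[t_0/2,1/2]$. Lemma \ref{crude}(a) gives $\Phi^*\ge e^{-O(L)}$.

If the reason is $t(u)=t_0$, then $\mu_t\{f>0\}\ge e^{-O(L)}$ for some $t\in[t_0/2,t_0]$. Lemma \ref{crude}(b) gives $\Phi^*\ge e^{-O(\Lambda L)}$.

In the remaining case, an unblocked decisive member $b$ leaves a coalition $X$. It suffices to show that $C=X-b$ is $t$-clustered with $K=K_b$, for then Lemma \ref{steer} gives $\mu_t(\mathcal C_t)\ge e^{-O(c(t))}$ for some $t$. Condition (C1) holds because (i) fails, and (C2) holds by Lemma \ref{down}. We have $\beta\le Q(X)$ by the definition of $K_b$, so (C3) holds because (ii) fails.

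For (C4), let $t\le t_1$ and $|J|\le j$. Add to $J$ the stars of the dimensions in which $b$ lowers $P_i$. Since (iii) fails, the resulting set $J'$ has at most $2j<\delta(X)$ stars. So $f(X\setminus J')>0$, and (\ref{move}) gives
\[
\beta\le Q(X)<\sum_{i:\,s_i\notin J'}P_i(X)\le\sum_{i:\,s_i\notin J}P_i(C).
\]
This proves (C4). \qed
\end{proof}

\section{Growing a Clustered Coalition}

We prove Proposition \ref{leave}. Fix its density $t$, and write $\kappa=\kappa(t)$, $c=c(t)$ and $R=\ell^2/t\le\ell^2L$. Since $c\le L\max\{(\Lambda/2)^{-1/4},1/\ell\}$, we can choose the constant $\Lambda$ so that
\begin{equation}\label{big}
\mu_t(\mathcal C_t)\ge e^{-c_0c}\ge e^{-L/20}.
\end{equation}

\subsection{The process}

Start an arrival process in $\mathcal C_t$ at density $t$. Let $K$ and $\beta$ belong to $X_0$ as in Definition \ref{cluster}. Write $x$ for the current density, and put
\[
m=\lceil L\sqrt x\,\rceil,\qquad k(x)=m+\frac{xd}c+j .
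\]
Block an outsider $b$ when $f(X+b)>0$ and $\delta(X+b)>k(x)$. Stop when $\delta(X)\le k(x)$ or when $t(u)=1/2$. Before the stop we have $f(X)<0$ and $\delta(X)\ge m+2$. So no star is blocked and Lemma \ref{drift} applies. Note that $t(u)$ grows at a speed of at least $1/2$.

We divide the blocked players into three kinds.

(i) Those who raise more than $xd/c$ of the $P_i$. By (F3) there are at most $c\,z(X)/(xd)$ of them. By (C2), the expectation of $z(X)$ is at most $30td+xd\le31xd$. So their expected toll is $O(c)$.

(ii) Those who lower more than $m$ of the $Q_i$ with $i\in K$. By (F2), (C1) and $\kappa^2\le tL$, their number is at most
\[
\frac1m\sum_{i\in K}h_i(X_0)\le\frac\kappa{t\sqrt x}\le\frac L{\kappa\sqrt x}\le\frac c{\sqrt x}.
\]
So their toll is $O(c)$.

(iii) All other blocked players. Let $\nu_u$ be their number.

\begin{lemma}\label{third}
Before the stop, with all sums evaluated at $X_u$,
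\[
\nu_u\le\frac{R\beta}{(Q^{[m]}-P)+(P-P^{[j]})} .
\]
The first bracket is positive and the second is nonnegative.
\end{lemma}
\begin{proof}
The signs follow from Lemma \ref{drift} and the definition of $P^{[j]}$. Let $b$ be of the third kind, and put $D_b=\sum_{i\notin K}(Q_i(X)-Q_i(X+b))$.

Take the dimensions in which $b$ raises $P_i$, together with those of the $j$ largest terms of $P(X)$. They are fewer than $\delta(X+b)$, so (\ref{move}) gives $Q(X+b)<P^{[j]}(X)$. Since $b$ lowers at most $m$ terms inside $K$, we also have $Q(X+b)\ge Q^{[m]}(X)-D_b$. Hence $D_b>Q^{[m]}(X)-P^{[j]}(X)$. On the other hand, (F2) and (C2) give $\sum_bD_b\le R\sum_{i\notin K}Q_i(X)\le R\beta$. \qed
\end{proof}

\subsection{The simple case}

\begin{lemma}\label{simple}
If $t>t_1$, then $\int_0^\tau\nu_u\,du\le c$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
By (C3), $\beta\le P(X_u)$. Lemmas \ref{third} and \ref{drift} bound the expectation of the integral by $O(R\ell)=O(d^{1/3}\ell^3)=o(c)$. \qed
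\end{proof}

\subsection{The complex case}

If $t\le t_1$, the bound $R\ell$ may be too large. We show that the lead soon becomes much larger than $\beta$. Put $\alpha=d^{-1/10}$, and define $u_1$ by $t(u_1)=\alpha$. Let $C'$ consist of $X_0$ and all the stars whose arrival clocks ring by time $u_1$, whether or not the process has stopped.

\begin{lemma}\label{grow}
If $t\le t_1$, then $\beta\le\alpha P(C')$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
First draw $X_0$ from $\mu_t$ without conditioning. Given $C'$, its stars belong to $X_0$ independently with probability $p=t/\alpha$. For a star $s$ put $w_s=\sum_{i:\,s_i=s}P_i(C')$. When $P(C')>0$, put
\[
\theta=\frac{\alpha P(C')}j,\qquad S=\sum_{\text{stars }s\in X_0}\min\Big\{1,\frac{w_s}\theta\Big\}.
\]
Given $C'$, this is a sum of independent variables in $[0,1]$, with mean at most $pj/\alpha$. By the Chernoff bound,
\[
\Pr[S\ge j\mid C']\le(ep/\alpha)^j\le(ed^{-2/15})^j\le e^{-L/10}.
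\]

Now suppose that $X_0\in\mathcal C_t$ and $\beta>\alpha P(C')$. Then $P(C')\ge\beta>0$ by (C3). We claim that $S\ge j$. Let $J$ be the set of stars of $X_0$ with $w_s>\theta$. The claim is clear if $|J|\ge j$. Otherwise (F1) and (C4) give
\[
\theta S\ge\sum_{\text{stars }s\in X_0\setminus J}w_s\ge\sum_{i:\,s_i\notin J}P_i(X_0)\ge\beta>j\theta .
\]
So by (\ref{big}), the event $\beta>\alpha P(C')$ has probability at most $e^{-L/20}$ given $X_0\in\mathcal C_t$. \qed
\end{proof}

\begin{lemma}\label{complex}
If $t\le t_1$, then $\int_0^\tau\nu_u\,du\le c$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
The quantity $P-P^{[j]}$ is the sum of the $j$ largest $P_i$, so it never decreases. At time $0$ at most $30dt$ of the $P_i$ are positive, and $j\le30dt$. By (C3), the quantity is therefore at least $j\beta/(30dt)$. Lemma \ref{third} gives $\nu_u\le30Rdt/j\le30\ell^3L$. Since $u_1\le2\alpha$, the integral up to time $u_1$ is $o(c)$.

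For $u_1\le u<\tau$ we have $X_u\supseteq C'$. On the event of Lemma \ref{grow}, Lemma \ref{third} then gives
\[
\nu_u\le\alpha R\,\frac{P(X_u)}{Q^{[m]}(X_u)-P(X_u)} .
\]
By Lemma \ref{drift}, the integral of the right side has expectation $O(\alpha R\ell)=O(\alpha\ell^3L)=o(c)$. Markov's inequality completes the proof. \qed
\end{proof}

\subsection{Summary result}

\begin{proof}[of Proposition \ref{leave}]
By the bounds for kinds (i) and (ii), and by Lemmas \ref{simple} and \ref{complex}, the toll is $O(c)$ with probability at least $1/2$. If the process runs until $t(u)=1/2$, then $f(X)<0$ and
\[
f(X\cup Z_K)\ge f(X_0\cup Z_K)\ge P(X_0)-\beta\ge0,
\]
so $\delta(X)\le|K|\le\kappa L$. Applying Lemma \ref{steer} to one of the two reasons for stopping, we reach one of the following cases.

(a) $\Phi(x,\kappa L)\ge e^{-O(c)}$ for some $x\in[1/2,2/3]$. Since $c\ln(1+\kappa^2)=O(L)$, Proposition \ref{descent} gives $\Phi^*\ge e^{-O(L)}$.

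(b) $\Phi(x,k(x))\ge e^{-O(c)}$ for some $x\in[t,2/3]$. Note that $xd/c=L\sqrt\kappa\,x$ and $1\le\sqrt\kappa\le\ell$. If $x<\ell^{-2}$, then $k(x)=O(L/\ell)$, and Lemma \ref{crude}(a) gives $\Phi^*\ge e^{-O(L)}$. Otherwise $j\le m\le2L\sqrt x$, so $k(x)/L\le4\sqrt x+\sqrt\kappa\,x$. Using $\ln(1+y^2)\le\min\{y,y^2\}$ for $y\ge0$, we get
\[
\ln\Big(1+\frac{k(x)^2}d\Big)\le\ln(1+32x)+\ln(1+2\kappa x^2)=O(\sqrt\kappa\,x).
\]
Multiplied by $c/x$, this is $O(c\sqrt\kappa)=O(L)$. Proposition \ref{descent} again gives $\Phi^*\ge e^{-O(L)}$. \qed
\end{proof}

\section{List of Notations}

\begin{itemize}
\item $P=\sum_iP_i$, $Q=\sum_iQ_i$, $f=P-Q$: lead, deficit and margin of a coalition
\item $P^{[m]}$, $Q^{[m]}$: the same sums without their $m$ largest terms
\item $s_i$: the star of dimension $i$; $Z_K=\{s_i:i\in K\}$
\item $h_i(C)$: the smallest rank of a member of $C$ in dimension $i$
\item $z(C)$: the number of dimensions whose star lies in $C$
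\item $\delta(C)$: the least number of stars that must move to reach or pass a tie
\item $\Phi(t,k)=\mu_t\{\delta\le k\}$; $\Phi^*$: the maximum of $\Phi(t,1)$ on $[1/d,1-1/d]$
\item $L=\sqrt d$, $\ell=\ln d$, $j=\lceil L/\ell\rceil$, $r=\lceil\ell^{14}\rceil$
\item $t_0=\Lambda/L$, $t_1=d^{-1/3}$, $\kappa(t)=\min\{\sqrt{tL},\ell^2\}$, $c(t)=L/\sqrt{\kappa(t)}$
\item $\mathcal C_t$: the $t$-clustered coalitions; $\mathcal B_u$: the players blocked at time $u$
\end{itemize}

\end{document}
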